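# Analysis of Label Propagation with Non-Convex Bregman Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

In their study of the Yarowsky algorithm, Haffari and Sarkar (2007) proposed to label data by minimizing a sum of Bregman distances over a graph of features and instances, and gave necessary conditions for optimality. We ask for which distances these conditions are also sufficient. For the distance generated by $t^\beta$, $\beta>1$, and for $L\ge3$ labels, we show that they are sufficient on every graph exactly when $\beta\le2$ or $\beta=L=3$. In all other cases the minimum is NP-hard to approximate. The isolated cubic distance is not convex, and no smooth change of variables makes it convex. The classification rests on a dichotomy for general Bregman distances with $L\ge3$: either no graph has a spurious local minimum, and label propagation converges at a rate independent of the graph, or approximation is NP-hard. For every $L\ge3$, the first class contains non-convex distances.

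## 1 Introduction

This paper concerns semi-supervised learning by propagating label distributions between instances and their features. Building on the analysis in (Abney 2004) of the bootstrapping algorithm of (Yarowsky 1995), Haffari and Sarkar (2007) introduced an objective function with one Bregman distance for each edge of the feature-instance graph. For the squared distance they observed that the problem is convex and is solved by harmonic functions, as in (Zhu et al. 2003). For other distances they stated conditions that an optimum must satisfy. They did not ask whether a solution of these conditions is an optimum, or whether an optimum can be found efficiently.

We answer both questions for the distances generated by $\psi(t)=t^\beta$ with three or more labels:

| | $1<\beta\le2$ | $2<\beta<3$ | $\beta=3$ | $\beta>3$ |
|---|---|---|---|---|
| $L=3$ | sufficient, convex | NP-hard | **sufficient, not convex** | NP-hard |
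| $L\ge4$ | sufficient, convex | NP-hard | NP-hard | NP-hard |

In Section 3 we show, for a general distance and $L\ge3$, that one spurious local minimum on one graph already makes approximation NP-hard. If there is no such minimum, label propagation solves the problem to any fixed accuracy. In Section 4 we give two non-convex families on the tractable side: all nearly quadratic distances, for any number of labels, and all cubic distances, for three labels. Section 5 proves the table.

The global guarantees that we know of for such objectives use convexity. They cover the KL-divergence (Corduneanu and Jaakkola 2005, Tsuda 2005, Subramanya and Bilmes 2011) and jointly convex Bregman distances (Acharya et al. 2012). Joint convexity is characterized in (Bauschke and Borwein 2001), and convexity of the related Jensen differences of $t^\beta$ in (Burbea and Rao 1982). These methods give the first column of the table.

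Thapper and Živný (2016) proved that every finite-valued constraint language on a finite domain is either solved by linear programming or can simulate Max-Cut. We borrow the notion of expressibility and the use of Max-Cut from that theory (see also Cohen et al. 2006). In contrast, our domain is continuous and our criterion is the absence of spurious local minima. In other learning problems such landscape properties can coexist with hardness (Furman et al. 2026).

## 2 The Bregman Propagation Algorithm

Throughout, $\Delta$ is the simplex of distributions over $L$ labels, $e_1,\dots,e_L$ are its vertices, and $o$ is the uniform distribution. The space of vectors with coordinate sum zero is $T$, and $|\cdot|$ is the Euclidean norm.

A *graph* is a simple bipartite graph on features $F$ and instances $X$, with $m$ edges. The neighbors of $f$ form the set $X_f$, and those of $x$ form $F_x$. Isolated nodes are ignored. Each feature carries a distribution $\theta_f$ and each instance a distribution $\phi_x$. An instance with label $j$ has $\phi_x=e_j$, and $V$ is the set of unlabeled instances.

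Let $\psi$ be strictly convex and continuously differentiable on $[0,1]$, and put
$$\Psi(p)=\sum_j\psi(p_j),\qquad B(p,q)=\Psi(p)-\Psi(q)-\langle\nabla\Psi(q),p-q\rangle .$$
Finite derivatives at the endpoints are needed for the distance to a labeled instance to be finite. The function $B$ is continuous and nonnegative, and vanishes only when $p=q$.

Given $\phi$ and a smoothing parameter $\delta\ge0$, the cost of placing feature $f$ at $p$ is
$$U_f(p)=\sum_{x\in X_f}B(p,\phi_x)+\delta|X_f|\,B(p,o).\tag{1}$$
The smoothing term is modeled on that of the DL-2-S algorithm in (Haffari and Sarkar 2007). We write $\bar\theta_x$ for the average of $\theta_f$ over $F_x$.

---

**Algorithm 1** Bregman propagation

1: Given: a graph, $\delta\ge0$, and any $\theta^{(0)}$
2: **for** $t=0,1,\dots$ **do**
3: $\quad\phi^{(t)}_x:=\bar\theta^{(t)}_x$ for each $x\in V$
4: $\quad\theta^{(t+1)}_f:=\arg\min_{p\in\Delta}U_f(p)$ for each $f\in F$, using $\phi^{(t)}$
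5: **end for**

---

### 2.1 The Objective Function

Define
$$E_\delta(\theta,\phi)=\sum_{f\in F}U_f(\theta_f).\tag{2}$$
Then $E_0$ is objective (9) of (Haffari and Sarkar 2007). For weights $w_i\ge0$ of sum one and $\bar p=\sum_i w_ip_i$, we have the identity (Banerjee et al. 2005)
$$\sum_iw_iB(p_i,q)=\sum_iw_iB(p_i,\bar p)+B(\bar p,q).\tag{3}$$
Hence $R_\delta(\theta)=\min_\phi E_\delta(\theta,\phi)$ satisfies
$$E_\delta(\theta,\phi)=R_\delta(\theta)+\sum_{x\in V}|F_x|\,B(\bar\theta_x,\phi_x),\tag{4}$$
$$R_\delta(\theta)=(1+\delta)\sum_f|X_f|\Psi(\theta_f)-\sum_{x\in V}|F_x|\Psi(\bar\theta_x)+\text{affine terms}.\tag{5}$$

A point $z\in\Delta^n$ is *stationary* for a function $G$ if $\langle\nabla G(z),y-z\rangle\ge0$ for all $y\in\Delta^n$. The gradient of $R_\delta$ in $\theta_f$ is $\nabla U_f(\theta_f)$, evaluated with $\phi_x=\bar\theta_x$ on $V$. So the stationary points of $R_\delta$ are the fixed points of Algorithm 1. For $\delta=0$ they are the solutions of the optimality conditions of Haffari and Sarkar, written with multipliers for the simplex constraints.

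A local minimum is *spurious* if it is not global. Since $B(p,q)$ strictly decreases as $q$ moves straight toward $p$, equation (4) shows that the local minima of $E_\delta$ and $R_\delta$ correspond. We call the pair $(\psi,L)$ **benign** if $E_0$ has no spurious local minimum on any graph.

## 3 General Bregman Distances

In this section we show that a spurious local minimum can be turned into a Boolean variable, which we call a switch. We then derive the dichotomy.

### 3.1 Gadgets and Switches

A *gadget* is a graph with $n$ distinguished unlabeled instances, its terminals, which may be isolated. Its value $\mathrm{val}(z)$ is the minimum of $E_0$ with the terminals fixed at $z\in\Delta^n$. A function is *expressible* if it is a uniform limit of functions $\mathrm{val}/N+c$, with $N$ a positive integer and $c$ real.

We repeatedly use penalties. If $P\ge0$ and $H$ are continuous and the variables range over compact sets, then as $N\to\infty$,
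$$\min_z\,[NP(y,z)+H(y,z)]\ \uparrow\ \min\{H(y,z):P(y,z)=0\}.\tag{6}$$
By Dini's theorem the convergence is uniform when the limit is finite and continuous.

**Lemma 1** *Expressible functions are closed under nonnegative linear combinations, uniform limits, permuting the labels, minimizing over an argument, identifying two arguments, and fixing an argument at any point of $\Delta$. The function $B$ is expressible.*

**Proof** Gluing copies of gadgets at their terminals adds their values. This and the definition give the first four operations.

The value $\min_r[B(r,p)+B(r,q)]$ of a one-feature gadget vanishes exactly when $p=q$. Using it as a penalty identifies two arguments. So $\min_r[NB(r,p)+B(r,q)]$ is expressible, and by (6) so is $B(p,q)$.

Labeling a terminal fixes it at a vertex. By (3), $B(r,\cdot)$ equals $\sum_jr_jB(e_j,\cdot)$ up to a constant. Using it as a penalty fixes an argument at $r$. ∎

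A *field* is a function $\ell(p)=t\Psi(p)+\langle h,p\rangle$ with arbitrary $t\in\mathbb R$ and $h\in\mathbb R^L$. Let $\kappa=\psi'(1)-\psi'(0)>0$. Up to constants, $B(p,o)=\Psi(p)$ and $B(p,e_j)=\Psi(p)-\kappa p_j$. Giving $B(p,e_j)$ the weight $(\max_ih_i-h_j)/\kappa$ shows that, with $c_0=\kappa/(2L)$,
$$t\Psi+\langle h,\cdot\rangle\ \text{ is expressible whenever }\ |h|\le c_0t.\tag{7}$$

Call $G$ *smoothed* if $G(z)-t\sum_i\Psi(z_i)$ is expressible for some $t>0$. For example, $R_\delta$ is smoothed when $\delta>0$. By (7), a smoothed function stays smoothed when sufficiently small fields are added to it.

A nonempty compact set $A\subseteq\Delta$ is *free* if
$$y\mapsto\min_{p\in A}\,[H(y,p)+\ell(p)]$$
is expressible for every expressible $H$ and every field $\ell$. A **switch** is a free set with two points. Every real function on a switch is the restriction of a field. Permuting the labels preserves freeness, and (6) gives three further rules.

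- **(F1)** If $G$ is smoothed, the projection of its set of minimizers to any one argument is free. Use the penalty $G-\min G$, which absorbs $\ell$ when $N$ is large.
- **(F2)** If $A$ is free and $G$ is an expressible function of one argument plus a field, then $\arg\min_AG$ is free. Use the penalty $G-\min_AG$.
- **(F3)** If $A$ is a switch, $r\in\Delta$ and $0<\tau<1$, then $\tau A+(1-\tau)r$ is a switch. Use the penalty $B(\tau p+(1-\tau)r,q)$ with $p\in A$. By (3) it equals $\tau B(p,q)+(1-\tau)B(r,q)$ plus a function of $p$. Both this function and $\ell(\tau p+(1-\tau)r)$ are fields on $A$.

**Lemma 2** *If some smoothed function has more than one minimizer, then a switch exists.*

**Proof** See Appendix A. ∎

### 3.2 Analysis of the Propagation Algorithm

The next lemma is in the spirit of Motzkin's theorem that a closed Euclidean set with unique nearest points is convex. Here only small linear perturbations are available, and convexity does not follow.

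**Lemma 3** *If there is no switch, then every stationary point of a continuously differentiable smoothed function is a global minimum.*

**Proof** Let $z$ be stationary for $G$. Take any $\rho>0$ such that $G+\langle h,\cdot\rangle$ is smoothed for all $|h|\le\rho$. For $\lambda\ge0$ put $G_\lambda(y)=G(y)+\lambda\sum_iB(y_i,z_i)$.

By Lemma 2, $G_\lambda+\langle h,\cdot-z\rangle$ has a unique minimizer $y$ for each $|h|\le\rho$. By Danskin's theorem the minimum value is differentiable in $h$, with gradient $y-z$. Choose $h$ to maximize this value over the ball. Then $\langle h,y-z\rangle=\rho|y-z|$, so for every $y'\ne y$,
$$G_\lambda(y')+\rho|y'-z|\ \ge\ G_\lambda(y')+\langle h,y'-z\rangle\ >\ G_\lambda(y)+\rho|y-z|.$$
Thus $G_\lambda+\rho|\cdot-z|$ has a unique minimizer $y(\lambda)$. By uniqueness and compactness it is continuous in $\lambda$, and it tends to $z$ as $\lambda\to\infty$.

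Stationarity gives a punctured neighborhood of $z$ on which $G(y)+\rho|y-z|>G(z)$. No $y(\lambda)$ lies in this neighborhood, so continuity forces $y(0)=z$. Letting $\rho\to0$ shows that $z$ minimizes $G$. ∎

**Lemma 4** *The following are equivalent: (i) $(\psi,L)$ is benign; (ii) there is no switch; (iii) for every graph and every $\delta>0$, all stationary points of $R_\delta$ are global minima.*

**Proof** If a continuous function has a strict spurious local minimum, then every continuous function sufficiently close to it in the uniform norm has a spurious local minimum. To find one, minimize over a small closed ball.

Assume (ii). Lemma 3 gives (iii). If $z$ were a spurious local minimum of $R_0$, it would be a strict one of $R_0+\lambda\sum_fB(\theta_f,z_f)$ for small $\lambda>0$. Adding a small positive multiple of $\sum_f\Psi(\theta_f)$ would then contradict Lemma 3. This proves (i).

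Now let $\{a,b\}$ be a switch. The expressible function
$$y\mapsto\min\{B(a,y),\ B(b,y)+\tfrac12B(a,b)\}$$
has a strict spurious local minimum at $b$. So the value of any gadget approximating it closely has a spurious local minimum. The same is true if the value is computed with $E_\delta$ for sufficiently small $\delta>0$. Placing the other nodes optimally gives spurious local minima of $E_0$ and $E_\delta$, so (i) and (iii) fail. ∎

The objective rewards agreement between neighbors, whereas Max-Cut rewards disagreement. With three or more labels we can produce disagreement by permuting the labels of a switch.

**Lemma 5** *Suppose $L\ge3$ and a switch exists. Then there are a switch $A$, an expressible function $H$ and a field $\ell$ such that $H(p,q)=\mathbf 1[p=q]+\ell(p)+\ell(q)$ for $p,q\in A$.*

**Proof** For a switch $A=\{a,b\}$, let $d=b-a$ and let $\xi$ be the orthogonal projection of $\nabla\Psi(b)-\nabla\Psi(a)$ to $T$. For a permutation $\sigma$ of the labels put $c(\sigma)=\langle d,\sigma\xi\rangle$. Strict convexity gives $c(\mathrm{id})>0$. We first find a switch and a $\sigma$ of odd order with $c(\sigma)<0$.

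If $L\ne4$, then $L$ is a sum of odd numbers that are at least 3. So there is a conjugacy class of permutations of odd order without fixed points. Its average acts on $T$ as $-1/(L-1)$, so some member has $c(\sigma)<0$.

Let $L=4$, and suppose $c(\sigma)\ge0$ for all switches and all 3-cycles. The average 3-cycle acts on $T$ as zero, so all these numbers vanish. Use the orthogonal basis $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$ of $T$. In it the eight 3-cycles are the signed cyclic permutation matrices of determinant one, which span the matrices with zero diagonal. So the coordinates satisfy $\hat d_i\hat\xi_j=0$ for $i\ne j$. Since $c(\mathrm{id})>0$, the vectors $d$ and $\xi$ are multiples of the same basis vector.

After relabeling, some switch has $d=t(1,1,-1,-1)$ with $t>0$. By (F3), $\{p,p+\tau d\}$ is a switch for every interior $p$ and all small $\tau>0$. For these switches $\xi_1=\xi_2$, that is,
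$$\psi'(p_1+\tau t)-\psi'(p_1)=\psi'(p_2+\tau t)-\psi'(p_2).$$
The monotone function $\psi'$ is differentiable at points $p_2$ arbitrarily close to zero. It therefore has the same right derivative at all points of $(0,1)$, and $\psi$ is quadratic. But then all expressible functions are convex, while $\min\{B(a,\cdot),B(b,\cdot)\}$ is not. This contradiction settles $L=4$.

Now let $\sigma$ have odd order $k$ and $c(\sigma)<0$. For bits $s_0,\dots,s_k$ put $p^i=\sigma^i(a+s_id)$. Then
$$B(p^i,p^{i+1})=-c(\sigma)s_is_{i+1}+\text{terms depending on one bit}.$$
So $2B(p^i,p^{i+1})/|c(\sigma)|$ equals $\mathbf 1[s_i=s_{i+1}]$ plus such terms. Sum over $0\le i<k$ and minimize over $p^i\in\sigma^iA$ for $0<i<k$, canceling the one-bit terms of these variables by fields. The result is an expressible function of $(p^0,p^k)$. Since $k$ is odd, on $A^2$ it equals $\mathbf 1[s_0=s_k]$ plus one-bit terms. Symmetrizing it gives $H$. ∎

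**Theorem 6** *Fix $\psi$ and $L$.*

*(a) Suppose $(\psi,L)$ is benign. For every $\epsilon>0$ there are $\delta>0$ and $t$ such that, on every graph and from every start, Algorithm 1 gives*
$$E_0(\theta^{(t)},\phi^{(t)})\le\min E_0+\epsilon m.$$
*If $\psi'$ is Hölder continuous, $t$ is polynomial in $1/\epsilon$.*

*(b) Suppose $(\psi,L)$ is not benign and $L\ge3$. Then for some $\epsilon>0$ it is NP-hard to approximate $\min E_0$ within $\epsilon m$, even on graphs of bounded degree.*

**Proof** (a) Let $0<\delta\le1$ and $\mathrm{gap}_t=R_\delta(\theta^{(t)})-\min R_\delta$. Constants $C$ depend only on $\psi$ and $L$. Let $U_f$ be formed from $\phi^{(t)}$, and put
$$h_f=\sum_{x\in X_f}\big(\nabla\Psi(\phi_x^{(t+1)})-\nabla\Psi(\phi_x^{(t)})\big),\qquad\lambda_f=\frac{|h_f|}{c_0\delta|X_f|}.$$
By (1) and (7), each $\lambda_fU_f+\langle h_f,\cdot\rangle$ is expressible. Hence
$$G(\theta)=R_\delta(\theta)+\sum_f\big(\lambda_fU_f(\theta_f)+\langle h_f,\theta_f\rangle\big)$$
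is smoothed. At $\theta^{(t+1)}$ its gradient in $\theta_f$ is $(1+\lambda_f)\nabla U_f$, so this point is stationary. By Lemmas 3 and 4 it minimizes $G$. The term added for $f$ varies by at most $C|h_f|/\delta$ over $\Delta$, so
$$\mathrm{gap}_{t+1}\le\frac C\delta\sum_f|h_f|.$$

By compactness, for every $\eta>0$ there is a $K_\eta$ with $|\nabla\Psi(p)-\nabla\Psi(q)|\le\eta+K_\eta B(p,q)$ on $\Delta^2$. Line 4 does not increase $E_\delta$, so (4) gives
$$\sum_{x\in V}|F_x|\,B(\phi_x^{(t+1)},\phi_x^{(t)})\le\mathrm{gap}_t-\mathrm{gap}_{t+1}.$$
Thus $\mathrm{gap}_{t+1}\le(C/\delta)\big(\eta m+K_\eta(\mathrm{gap}_t-\mathrm{gap}_{t+1})\big)$. The gaps are nonincreasing and $\mathrm{gap}_0\le Cm$, so summing yields
$$\mathrm{gap}_t\le\frac{Cm}{\delta}\Big(\eta+\frac{K_\eta}{t}\Big).$$
Also $|R_\delta-R_0|\le C\delta m$. Take $\delta$ a small multiple of $\epsilon$, then $\eta$ a small multiple of $\epsilon^2$, and $t=\lceil K_\eta/\eta\rceil$.

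If $\psi'$ is $\alpha$-Hölder, integrating in each coordinate gives $B(p,q)\ge C^{-1}|\nabla\Psi(p)-\nabla\Psi(q)|^{1+1/\alpha}$. So we may take $K_\eta=O(\eta^{-1/\alpha})$.

(b) There is a $c_1>0$ such that, for 3-regular graphs on $n$ vertices, it is NP-hard to approximate within $c_1n$ the least number $k^*$ of edges left uncut by a bipartition (Berman and Karpinski 1999).

Take $A,H,\ell$ from Lemma 5, and let $\eta=c_1/8$. Choose $K$ such that
$$|H(y,y')-H(p,p')|\le\eta+K\big(B(p,y)+B(p',y')\big)$$
on $\Delta^4$. The function $W(y)=\min_{p\in A}[3KB(p,y)-3\ell(p)]$ is expressible. For a 3-regular graph define
$$S(y)=\sum_iW(y_i)+\sum_{\text{edges }ij}H(y_i,y_j).$$
Choosing $y\in A^n$ shows that $\min S\le k^*$. For arbitrary $y$, let $p^i\in A$ attain $W(y_i)$. Then $S(y)\ge\sum_{ij}(\mathbf 1[p^i=p^j]-\eta)\ge k^*-\frac32\eta n$.

Fix two gadgets that approximate $W$ and $H$ within $\eta$, with a common $N$ and rational additive constants. They do not depend on the input. Gluing one copy for each term of $S$ gives a graph of bounded degree with $O(n)$ edges. For this graph, $\min E_0/N$ plus a known constant is within $4\eta n=c_1n/2$ of $k^*$. The claim follows for small $\epsilon$. ∎

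In part (a), the update has a modulus of continuity in the maximum norm that is independent of the graph. So for fixed $\epsilon$ a fixed numerical precision suffices, and the algorithm runs in polynomial time.

## 4 Specific Bregman Distances

In this section we give benign distances that are not jointly convex. We assume $\psi\in C^2[0,1]$ and use the following test.

**Lemma 7** *Suppose that, for every graph and every $\delta>0$, the Hessian of $R_\delta$ is positive definite on $T^F$ at each stationary point. Then $(\psi,L)$ is benign.*

**Proof** Each stationary point is isolated and is a strict local minimum. The update of Algorithm 1 is continuous, and it strictly decreases $R_\delta$ except at stationary points. Hence every limit point of a run is stationary.

For a stationary $z$, intersect a small ball around $z$ with $\{R_\delta<R_\delta(z)+\eta\}$. For small $\eta$ this neighborhood is invariant under the update, so all runs that enter it converge to $z$. The basins of the stationary points are therefore disjoint open sets covering $\Delta^F$. By connectedness there is only one stationary point, and Lemma 4 applies. ∎

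Regard the smoothing term as an edge of weight $\delta|X_f|$ from $f$ to an extra instance fixed at $o$. All other edges have weight one. We write $\sum^w$ for the weighted sum over edges $(f,x)$, and $\mathbb E_f$ for the weighted average over the neighbors of $f$.

Put $g_p(u,v)=\sum_j\psi''(p_j)u_jv_j$. For a direction $(u_f)\in T^F$, let $v_x$ be the average of $u_f$ over $F_x$ if $x\in V$, and let $v_x=0$ otherwise. By (5), with $\phi_x=\bar\theta_x$ on $V$, the Hessian in this direction is
$$Q=\sum\nolimits^w\big[g_{\theta_f}(u_f,u_f)-2g_{\phi_x}(u_f,v_x)+g_{\phi_x}(v_x,v_x)\big].\tag{8}$$

### 4.1 Nearly Quadratic Distances

The next result is analogous to the uniqueness of harmonic maps into a small ball (Jäger and Kaul 1979). Its proof uses the standard derivation of a Hardy inequality from a positive superharmonic function.

**Theorem 8** *Let $\psi\in C^4[0,1]$, with $|\psi''-1|$, $|\psi'''|$ and $|\psi''''|$ all at most $\frac15$. Then $(\psi,L)$ is benign for every $L$.*

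**Proof** At a stationary point put $\mu_f=\mathbb E_f\phi_x-\theta_f$ and $S_f=\mathbb E_f|\phi_x-\theta_f|^2$. Stationarity in the feasible direction $\mu_f$ and Taylor's formula give
$$0\ge\langle\mathbb E_f\nabla\Psi(\phi_x)-\nabla\Psi(\theta_f),\mu_f\rangle\ge\tfrac45|\mu_f|^2-\tfrac1{10}S_f|\mu_f|.$$
So $|\mu_f|\le S_f/8$. A second use of Taylor's formula gives
$$|\mathbb E_f\psi''(\phi_{xj})-\psi''(\theta_{fj})|\le\tfrac15|\mu_f|+\tfrac1{10}S_f\le S_f/8 .$$

Let $\omega(p)=2-|p|^2\in[1,2]$. Then $\omega(\theta_f)-\mathbb E_f\omega(\phi_x)=S_f+2\langle\theta_f,\mu_f\rangle\ge\frac34S_f$. On each edge,
$$|u_f-v_x|^2\ge\Big(1-\frac{\omega(\phi_x)}{\omega(\theta_f)}\Big)|u_f|^2+\Big(1-\frac{\omega(\theta_f)}{\omega(\phi_x)}\Big)|v_x|^2 .$$
The last terms have a nonnegative sum at each instance, because $\omega$ is concave. So $I=\sum^w|u_f-v_x|^2$ satisfies $I\ge\frac38\sum^wS_f|u_f|^2$. Therefore
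$$Q=\sum\nolimits^w\big[g_{\phi_x}(u_f-v_x,u_f-v_x)+(g_{\theta_f}-g_{\phi_x})(u_f,u_f)\big]\ge\tfrac45I-\tfrac13I.$$
The smoothing edges make $I$ positive when $u\ne0$, and Lemma 7 applies. ∎

The theorem covers $\psi(t)=t^2/2+t^3/30$. For $L\ge3$, no polynomial of degree three gives a jointly convex $B$. Indeed, the second derivative of $B$ in the direction $(u,v)$ is then
$$g_q(u-v,u-v)+\psi'''\sum_j(p_j-q_j)(u_j^2-v_j^2).$$
Take $v=e_1-e_2$, $u=(1+\tau)v$ and $p_1+p_2\ne q_1+q_2$. The expression changes sign at $\tau=0$.

### 4.2 Cubic Distances

With three labels, a cubic need not be close to a quadratic in order to be benign. The reason is an identity that bounds (8) below by a sum of squares.

**Theorem 9** *If $\psi$ is a polynomial of degree three that is convex on $[0,1]$, then $(\psi,3)$ is benign.*

**Proof** Put $\tilde p_j=\psi''(p_j)$. These numbers are nonnegative and affine in $p$, and their sum is a constant $\Sigma$ on $\Delta$. The function
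$$D(p)=\tilde p_1\tilde p_2+\tilde p_1\tilde p_3+\tilde p_2\tilde p_3=\tfrac12(\Sigma^2-|\tilde p|^2)$$
is concave and nonnegative, and $D(o)>0$.

We claim that every stationary point, for any $\delta\ge0$, satisfies
$$\tilde\theta_{fj}^{\,2}\le\mathbb E_f\,\tilde\phi_{xj}^{\,2}\qquad\text{for all }f,j.\tag{9}$$
Fix $f$ and define $\rho_j\in[0,1]$ by $\psi'(\rho_j)=\mathbb E_f\psi'(\phi_{xj})$. Since $\psi'=(\psi'')^2/(2\psi''')$ plus a constant, we have $\psi''(\rho_j)^2=\mathbb E_f\tilde\phi_{xj}^{\,2}$. By Cauchy–Schwarz, $\sum_j\psi''(\rho_j)\ge\Sigma$.

If $\theta_{fi}>\rho_i$ and $\theta_{fj}<\rho_j$, then moving mass from $i$ to $j$ would decrease $U_f$. As $\psi''$ is monotone, no two of the numbers $\tilde\theta_{fj}-\psi''(\rho_j)$ have strictly opposite signs. Their sum is at most zero, so each is at most zero. This proves (9).

Now let $\delta>0$. By (9), $D(\theta_f)\ge\mathbb E_fD(\phi_x)>0$. By concavity, $D(\phi_x)>0$ for $x\in V$.

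Let $Z$ be the skew-symmetric matrix with $Zy=(y_2-y_3,\ y_3-y_1,\ y_1-y_2)$. Put $M_p=Z\,\mathrm{diag}(\tilde p)$, which maps $T$ to $T$. For $s\in T$, the first coordinate of $M_q^2s$ is
$$\tilde q_2\tilde q_3(s_2+s_3)-\tilde q_1(\tilde q_2+\tilde q_3)s_1=-D(q)s_1 .$$
By cyclic symmetry $M_q^2=-D(q)$ on $T$. Since $Z$ is skew-symmetric, for all $r,s\in T$,
$$g_q(M_pr,M_qs)=-\langle\mathrm{diag}(\tilde p)\,r,\ M_q^2s\rangle=D(q)\,g_p(r,s).\tag{10}$$

The map $M_p$ is invertible on $T$ when $D(p)>0$. So we can write $u_f=M_{\theta_f}r_f$ and $v_x=M_{\phi_x}s_x$, with $r_f,s_x\in T$ and $s_x=0$ for $x\notin V$. Applying (10) to each term of (8) gives
$$Q=\sum\nolimits^w\big[D(\theta_f)g_{\theta_f}(r_f,r_f)-2D(\phi_x)g_{\theta_f}(r_f,s_x)+D(\phi_x)g_{\phi_x}(s_x,s_x)\big].$$
In the first term use $D(\theta_f)\ge\mathbb E_fD(\phi_x)$. In the last, use that $g_{\phi_x}$ is the average of $g_{\theta_f}$ over $F_x$ for $x\in V$. We obtain
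$$Q\ge\sum\nolimits^wD(\phi_x)\,g_{\theta_f}(r_f-s_x,\ r_f-s_x).$$
Since $D(\theta_f)>0$, at most one $\tilde\theta_{fj}$ vanishes, so $g_{\theta_f}$ is positive definite on $T$. The smoothing edges then give $Q>0$ for $u\ne0$, and Lemma 7 applies. ∎

A non-convex problem without spurious minima is often a convex problem in other coordinates. That explanation is not available for the pure cubic distance, even with coordinates that are singular on the boundary.

**Theorem 10** *Let $\psi(t)=t^3$ and $L=3$. There is no $C^2$ diffeomorphism $\chi$ from the interior of $\Delta$ onto a convex planar set for which $B(\chi^{-1}(\cdot),\chi^{-1}(\cdot))$ is jointly convex.*

**Proof** See Appendix B. ∎

## 5 The Power Distances

We now prove the classification stated in the introduction.

**Theorem 11** *Let $\psi(t)=t^\beta$ with $\beta>1$, and let $L\ge3$.*

*(a) If $\beta\le2$ or $\beta=L=3$, then on every graph every stationary point of $R_0$ is a global minimum. With suitable smoothing, Algorithm 1 reaches error $\epsilon m$ in $\mathrm{poly}(1/\epsilon)$ rounds.*

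*(b) In all other cases some graph has a spurious local minimum, and for some $\epsilon>0$ it is NP-hard to approximate $\min E_0$ within $\epsilon m$.*

**Proof** We rescale so that $\psi(t)=t^\beta/\beta$.

(a) By Theorem 6 it suffices to prove the first statement. For smooth $\psi$ with $\psi''>0$ on an open interval, the scalar Bregman distance is jointly convex if and only if $1/\psi''$ is concave (Bauschke and Borwein 2001). For $\beta\le2$ this holds on $(0,1)$. By continuity $E_0$ is convex, and so is $R_0$.

Let $\beta=L=3$ and let $\theta$ be stationary for $R_0$. The function $R_0$ splits over the connected components left after deleting the labeled instances, so consider one component.

- If it has no unlabeled instance, it is a single feature and its cost is convex.
- If some unlabeled $\phi_x$ is a vertex $e_j$, then all features of $x$ are at $e_j$. By (9) so are all their neighbors. Continuing in this way shows that the component has cost zero.
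- Otherwise every feature has a neighbor that is not at a vertex. Up to a constant, $B(p,q)=\sum_jq_j^2B(p,e_j)+(1-|q|^2)\Psi(p)$, so every $U_f$ is smoothed. For $\lambda>0$ the function $R_0+\lambda\sum_fU_f$ is therefore smoothed, and it is stationary at $\theta$. By Theorem 9 and Lemmas 3 and 4, $\theta$ minimizes it. Let $\lambda\to0$.

(b) By Lemmas 3 and 4 and Theorem 6, it suffices to find a continuously differentiable smoothed function with a stationary point that is not a minimum. We use a weighted form of the symmetrized centroid problem of (Nielsen and Nock 2007). Put $\gamma=\beta-1>1$. For $h\in\Delta$ and $t>0$ let
$$G(p)=\sum_jh_jB(p,e_j)+\frac t\gamma B(e_1,p)=\frac{1+t}\beta\sum_jp_j^\beta-\frac t\gamma p_1^\gamma-\langle h,p\rangle+\text{Const}.\tag{11}$$
This function is smoothed if all $h_j$ are positive. Given $p$ with $p_1>0$, define
$$h_j=(1+t)p_j^\gamma-\mathbf 1[j=1]\,tp_1^{\gamma-1}+c,\qquad Lc=1-(1+t)\sum_jp_j^\gamma+tp_1^{\gamma-1}.\tag{12}$$
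Then $\sum_jh_j=1$, and all $h_j$ are positive if $c>tp_1^{\gamma-1}$. The coordinates of $\nabla G(p)$ are equal, so $p$ is stationary. The second derivative in the feasible direction $e_2-e_1$ is
$$\gamma(1+t)\big(p_1^{\gamma-1}+p_2^{\gamma-1}\big)-t(\gamma-1)p_1^{\gamma-2}.\tag{13}$$
In each case below $\eta>0$ is small, and unlisted coordinates of $p$ are zero.

1) $2<\beta<3$. Take $p=(\eta,\frac12,\frac12-\eta)$ and fix $0<t<2^{\gamma-1}-1$. As $\eta\to0$, we have $Lc\to1-(1+t)2^{1-\gamma}>0$, while (13) tends to $-\infty$.

2) $\beta=3$ and $L\ge4$. Take $p=(\eta,0,\frac12,\frac12-\eta)$ and $t=\frac12$. Then $Lc\to\frac14$, and (13) equals $3\eta-\frac12$.

3) $\beta>3$. Take $p=(\eta,0,1-\eta)$ and $t=2\eta$. Then $Lc=(\gamma-2)\eta+O(\eta^2)$ and $tp_1^{\gamma-1}=2\eta^\gamma$, while (13) equals $\eta^{\gamma-1}(2-\gamma+2\gamma\eta)$.

In all three cases $c>tp_1^{\gamma-1}$ and (13) is negative for small $\eta$, so $p$ is not a minimum. ∎

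### 5.1 The Case of Two Labels

The hypothesis $L\ge3$ in Theorem 6(b) cannot be dropped unless P = NP. For $L=2$, the only term of $B(p,q)$ involving both arguments is $-p_1(\psi'(q_1)-\psi'(1-q_1))$, which is submodular. A pairwise submodular energy on a finite ordered set reduces to a minimum cut (Schlesinger and Flach 2006). Restricting to a grid thus gives error $\epsilon m$ in polynomial time for each fixed $\epsilon$.

Spurious minima nevertheless occur. For $\beta=6$, $t=8$ and $p=(\frac23,\frac13)$, equation (12) gives $h=(\frac{23}{81},\frac{58}{81})$, and (13) equals $-\frac1{27}$. We do not determine all the benign exponents for two labels.

## 6 Conclusion

We studied when the Bregman objective of (Haffari and Sarkar 2007) can be minimized. With three or more labels, and assuming P ≠ NP, it can be approximated to every fixed error per edge in polynomial time exactly when it never has a spurious local minimum. In that case smoothed label propagation already does so. This tractable class is strictly larger than the jointly convex class. Among the power distances it consists of the convex range $1<\beta\le2$ and one further case, the cubic distance with three labels.

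## Appendix A. Existence of a Switch

A free set could be a sphere on which every field selects either one point or all of them. We handle this case with the obstruction to continuous motion planning on a sphere (Farber 2003).

**Proof of Lemma 2** By (F1) there is a free set with at least two points. Among such sets choose $A$ so that the convex hull $K$ of the lifted set $\hat A=\{(p,\Psi(p)):p\in A\}$ has the least dimension $k$. Fields are the affine functions of the lifted point. Each $a\in A$ is the unique minimizer of the field $B(\cdot,a)$, so all points of $\hat A$ are extreme points of $K$. If $k=1$, then $A$ is a switch. We suppose $k\ge2$ and derive a contradiction.

Every proper exposed face of $K$ is the convex hull of the lift of $\arg\min_A\ell$ for some field $\ell$. By (F2) and the choice of $k$, it is a single point. Hence $\hat A$ is the whole relative boundary $\partial K$, and $A$ is homeomorphic to a sphere of dimension $k-1\ge1$.

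If $A'\subseteq A$ is free and has at least two points, its lifted hull $K'$ also has dimension $k$. The same argument gives $\hat A'=\partial K'\subseteq\partial K$. Every ray from a relative interior point of $K'$, within its affine hull, meets each boundary exactly once. So $A'=A$. Thus *every free proper subset of $A$ is a single point*.

Let $D_n(p,q)$ be the minimum of $\sum_{i=1}^nB(p^{i-1},p^i)$ over chains with $p^0=p$, $p^n=q$ and intermediate points in $A$. It is expressible because $A$ is free. The boundary of a convex body is bi-Lipschitz to a sphere, so any two points of $A$ are joined in $A$ by a path of length at most some $C$. Also $B(p,q)\le|p-q|\,\omega(|p-q|)$, where $\omega$ is a modulus of continuity of $\nabla\Psi$. Hence $D_n\le C\omega(C/n)\to0$ on $A^2$.

Choose $\eta>0$ less than half the diameter of $A$, and so small that any two continuous maps $A\to A$ within distance $\eta$ are homotopic. Take $n$ so large that every step of every optimal chain between points of $A$ is shorter than $\eta$. Fix $a\in A$. For $q\in A$ and $0<i<n$, the $i$th points of the optimal chains from $a$ to $q$ form the set
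$$\arg\min_{p\in A}\,[D_i(a,p)+D_{n-i}(p,q)],$$
which is free by (F2). By induction on $i$, this set lies within $\eta$ of a single point. It is therefore a proper subset of $A$, and so is itself a single point $p^i(q)$.

By uniqueness each map $q\mapsto p^i(q)$ is continuous. Consecutive maps are homotopic, $p^0$ is constant, and $p^n$ is the identity. This is impossible, since a sphere is not contractible. ∎

## Appendix B. Changes of Variables for the Cubic Distance

**Proof of Theorem 10** Take $\psi(t)=t^3/3$ and suppose $\chi$ exists. Call a curve *straight* if its image under $\chi$ has constant velocity. Let $a\in T$ be the acceleration at $p$ of the straight curve with velocity $u$. It is a quadratic function of $u$.

By continuity, $B(p,e_j)=\Psi(p)-p_j+\text{Const}$ is convex along straight curves. Put $M=g_p(u,u)+\sum_ip_i^2a_i$. Then $\mu_j=M-a_j\ge0$, and
$$\sum_j\mu_j=3M,\qquad(1-|p|^2)M+\sum_jp_j^2\mu_j=g_p(u,u).$$
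It follows that
$$|a_j|\le\frac{2g_p(u,u)}{1-|p|^2},\qquad a_1\ge-\frac{g_p(u,u)}{p_1^2}.\tag{14}$$

For small $\eta>0$ use the coordinates $p=(1-2\eta s,\ \eta(s+y),\ \eta(s-y))$, with $(s,y)$ in the rectangle $[1,2]\times[0,\frac12]$. By (14), straight curves there satisfy
$$|(\ddot s,\ddot y)|\le C(\dot s^2+\eta\dot y^2),\qquad\ddot s\le C\eta(\dot s^2+\dot y^2),$$
with an absolute constant $C$. Write $(\ddot s,\ddot y)=\Gamma\dot s^2+2\Gamma'\dot s\dot y+\Gamma''\dot y^2$. The velocities $(1,0)$, $(0,1)$ and $(\pm\sqrt\eta,1)$ show that $\Gamma=O(1)$, $\Gamma''=O(\eta)$ and $\Gamma'=O(\sqrt\eta)$.

In these coordinates $\Psi$ is a function of $s$ plus $2\eta^3sy^2$. With $d=y_p-y_q$, the distance $B(p,q)$ is a scalar Bregman distance between $s_p$ and $s_q$, plus
$$2\eta^3\big[s_pd^2+2y_q(s_p-s_q)d\big].$$
Move $p$ straight from $(s,\frac12)$ with velocity $(1,-\frac1{2s})$, and $q$ straight from $(s,0)$ with velocity $(1,0)$. Both $s_p-s_q$ and $y_q$ are of second order in time, so only $s_pd^2$ contributes to the initial second derivative. Joint convexity gives
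$$\tfrac14\ddot s_p-\frac1{2s}+s\ddot d\ge0.$$
For the $y$-component $\Gamma^y$ of $\Gamma$, this yields
$$\Gamma^y(s,\tfrac12)-\Gamma^y(s,0)\ge\frac1{2s^2}-O(\sqrt\eta).\tag{15}$$

On the other hand, the definition of straight curves gives
$$\chi_{ss}=-D\chi\,\Gamma,\qquad\chi_{sy}=-D\chi\,\Gamma',\qquad\chi_{yy}=-D\chi\,\Gamma''.$$
Compose $\chi$ with a linear map so that $D\chi$ is the identity at $(1,0)$. By Gronwall's inequality, $D\chi$ and its inverse $J$ are $O(1)$ on the rectangle. Their $s$-derivatives are $O(1)$ and their $y$-derivatives are $O(\sqrt\eta)$.

Mark values at $y=\frac12$ by $+$ and values at $y=0$ by $-$. Since $\Gamma=-J\chi_{ss}$,
$$\int_1^2(\Gamma^+-\Gamma^-)\,ds=-\int_1^2(J^+-J^-)\chi^+_{ss}\,ds-\int_1^2J^-\,\partial_s(\chi_s^+-\chi_s^-)\,ds.$$
The first integral on the right is $O(\sqrt\eta)$, and so is the second after integration by parts. By (15), the $y$-component of the left side is at least $\frac14-O(\sqrt\eta)$. This is a contradiction for small $\eta$. ∎
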